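# A Convex Segment-Exemplar Approach to MAD-Bayes Infinite Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MAD-Bayes turns the infinite hidden Markov model (HMM) into a combinatorial objective that charges for distortion, transition log-probabilities, distinct transitions and states. Existing algorithms find only local minima. We propose a convex program whose exemplars are segments of the observed sequence. Rounding it gives an $O(\log^2N)$-approximation on every sequence of length $N$, whenever the dissimilarity is a squared metric. The exponent 2 is optimal for this class unless NP has randomized quasi-polynomial algorithms. For Gaussian emissions, the same program gives an approximation scheme for maximum likelihood. It comes within a factor $1+\epsilon$, plus $\epsilon/K$ bits per step, of the best $K$-state HMM, using $(K/\epsilon)^{O(1/\epsilon)}$ states regardless of length and dimension. The exponent $1/\epsilon$ is optimal if sparse parity with noise is hard.

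## 1. Introduction

Small-variance asymptotics replace Bayesian nonparametric inference by objectives resembling $k$-means (Kulis & Jordan, 2012; Broderick et al., 2013). For Dirichlet process (DP) and hierarchical DP (HDP) mixtures, Yen et al. (2015) restricted the means to data points and obtained convex relaxations that are exact under separation. They named the infinite HMM as a next target. Its objective, derived by Roychowdhury et al. (2013), extends that of Viterbi training (Juang & Rabiner, 1990). We know of no worst-case approximation guarantee for it.

The exemplar-based DP and HDP objectives are facility location problems. They admit constant factors for metrics and $O(\log N)$ for arbitrary dissimilarities (Shmoys et al., 2004; Svitkina & Tardos, 2010). With overlapping groups fixed in advance, the metric ratio is still $O(\log\log N)$ (Abbasi et al., 2022). In an HMM, however, the group of an observation is the unknown previous state. States also serve as memory, so many of them may share one mean.

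Learning HMMs is hard in general (Abe & Warmuth, 1992; Kearns et al., 1994). Spectral methods assume that the data come from a well-conditioned model (Mossel & Roch, 2005; Hsu et al., 2012). The closest result without that condition is due to Sharan et al. (2018). They predict the output of a $K$-state HMM over a finite alphabet $A$, to additive error $\epsilon$, from $|A|^{O(\log K/\epsilon)}$ contexts.

In this paper we show that the convex exemplar approach extends to HMMs once the exemplars are segments. It then attains the best possible approximation exponent, with no separation, rank, mixing or generative assumption.

Section 2 gives the objective and the convex program. Section 3 states the guarantees and lower bounds, Section 4 describes the algorithm, and Section 5 discusses scope. Proofs are in the appendix.

## 2. Exemplar-Based MAD-Bayes for Sequences

### 2.1. The Infinite HMM Objective

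Let $x_1,\dots,x_N$, with $N\ge2$, lie in Euclidean $\mathbb R^p$ or in a given finite metric space. Write $\rho$ for the metric. A solution is a state sequence $z$ and a mean $\mu_a$ for each state $a$. Let $n_{ab}$ count the steps from $a$ to $b$, and let $n_a=\sum_b n_{ab}$. For $\gamma,\theta,\lambda\ge0$, we minimize

$$F=D+\gamma H+\theta E+\lambda K,\qquad D=\sum_t\rho(x_t,\mu_{z_t})^2,\qquad H=\sum_{a,b}n_{ab}\log\frac{n_a}{n_{ab}}. \tag{1}$$

Here $K$ is the number of states, $E$ is the number of pairs with $n_{ab}>0$, and logarithms are binary. The term $H$ is the negative log-probability of $z$ under its best transition matrix. The last two terms are the local and global HDP penalties.

For $\gamma=\theta=0$ this is DP-means, which Yen et al. relax to

$$\min_{W\ge0,\ W\mathbf 1=\mathbf 1}\ \sum_{t,j}W_{tj}\,\rho(x_t,x_j)^2+\lambda\sum_j\max_tW_{tj}. \tag{2}$$

### 2.2. Segment Exemplars

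A *template* $j$ is a string of $\ell_j$ means. A *placement* $(I,j)$ lays one or more consecutive copies of it exactly over a time interval $I$, incurring distortion $D_{Ij}$. Given allowed placements with costs $c_{Ij}\ge0$, and template weights $f_j\ge0$, our program is

$$\min_{w\ge0}\ \underbrace{\sum_{I,j}c_{Ij}w_{Ij}}_{C(w)}+\underbrace{\sum_jf_j\max_tW_{tj}}_{\Omega(w)}\qquad\text{s.t.}\quad W_{tj}=\sum_{I\ni t}w_{Ij},\quad W\mathbf 1=\mathbf 1. \tag{3}$$

Program (2) is the case in which all templates and intervals have length one.

## 3. Approximation Guarantee

**Theorem 1.** *For every sequence and all $\gamma,\theta,\lambda\ge0$, Algorithm 1 runs in expected polynomial time and returns a solution with $\mathbb E F=O(\log^2N)\min F$. All of its means are data points.*

The implied constant is absolute. In contrast to DP mixtures, a constant ratio is impossible.

**Theorem 2.** *Fix $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm approximates (1) within $(\log N)^{2-\delta}$ on finite metrics. This holds for $\gamma=\lambda=0$, whether or not the means must be data points.*

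Note that (2) accepts any dissimilarity. For sequences, some geometric condition is necessary.

**Proposition 1.** *Replace $\rho^2$ by the Bregman divergence of $\phi(x)=\sqrt{1+x^2}$ on $\mathbb R$. Then (1) is NP-hard to approximate within $N^{1/8}$.*

We next allow more states and ask for a nearly optimal fit. Let $\gamma>0$. For an HMM $\mathcal M=(\pi,T,\mu)$ on $\mathbb R^p$, define

$$\mathcal L(\mathcal M)=-\gamma\log\sum_z\pi_{z_1}\prod_{t<N}T_{z_tz_{t+1}}\;2^{-D(z,\mu)/\gamma}.$$

This is $\gamma$ times the negative log-likelihood under spherical Gaussian emissions of variance $\gamma/(2\ln2)$, with the Gaussian normalizing constant removed. Let $\mathcal L_K$ be its infimum over $K$-state models. Every solution of (1) defines an HMM on the same states with $\mathcal L\le D+\gamma H$. The next theorem therefore applies both to the marginal likelihood and to the Viterbi objective.

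**Theorem 3.** *Given a sequence in $\mathbb R^p$, $K$ and $\epsilon\in(0,1/2]$, a randomized algorithm running in time $N^{O(1/\epsilon)}\mathrm{poly}(p)$ finds, with probability at least $0.9$, a solution with $(K/\epsilon)^{O(1/\epsilon)}$ states and*

$$D+\gamma H\le(1+\epsilon)\mathcal L_K+\epsilon\gamma N/K.$$

The matching lower bound uses a polynomial-sample form of the sparse parity assumption (cf. Feige, 2002; Alekhnovich, 2003).

**Assumption 1.** There is $\beta>0$ such that the following holds for all large fixed $k$. Draw $s\in\mathbb F_2^n$ uniformly. Draw $\lfloor n^{\beta k}\rfloor$ independent samples $(i_1,\dots,i_k,\ s_{i_1}+\dots+s_{i_k}+e)$, with uniform indices and $e\sim\mathrm{Bernoulli}(0.1)$. Every randomized polynomial-time test has advantage $o(1/\log n)$ in distinguishing these from samples whose last bit is uniform.

**Theorem 4.** *Under Assumption 1 there is $c>0$ such that, for every small fixed $\epsilon$, no polynomial-time algorithm finds with probability $1/2$ an HMM with at most $K^{c/\epsilon}$ states and $\mathcal L\le(1+\epsilon)\mathcal L_K+\epsilon\gamma N$. This holds for $p=1$.*

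## 4. Algorithm

We round (3) by sampling templates, as in set cover.

**Lemma 1.** *Let $w$ be feasible, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. In polynomial time one can sample a template set $J$, a set $U$ of times, and placements of templates in $J$ that cover all times outside $U$, such that*

$$\Pr(t\in U)\le\delta\ \ \forall t,\qquad \mathbb E\sum_{j\in J}f_j\le\frac{2\ln(1/\delta)}{\epsilon^2}\,\Omega(w),\qquad \mathbb E[\text{placement cost}]\le\frac{C(w)}{1-\epsilon}.$$

From a cover of all times, take a minimal subcover and stop each placement where the next begins. This partitions time into *phrases*, each starting at the beginning of its template. We call the result a *parse*.

The next lemma shows that segments of the data can imitate any HMM. Put $L=\lceil\log N\rceil$.

**Lemma 2.** *For any solution of (1) with $H>0$, time can be partitioned into $O(LH)$ placements with total distortion at most $4D$. Their templates are segments of $x$ with total length $O(LK)$.*

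Connecting phrases directly could create quadratically many transitions. We instead route them through shared states, guided by one clustering of points and one of consecutive pairs.

**Lemma 3.** *Take a parse with $n$ phrases, distortion $D_0$ and total template length $S$. Let $C_1$ be a set of data points and $C_2$ a set of pairs of points. Put $D_1=\sum_t\rho(x_t,C_1)^2$ and $D_2=\sum_t\rho((x_t,x_{t+1}),C_2)^2$. In polynomial time one can sample a solution with $H=O(Ln)$ and*

$$\mathbb ED=O(L^2)(D_0+D_1+D_2),\qquad \mathbb EK\le S+O(L|C_1|),\qquad \mathbb EE\le3S+O(L^2|C_2|).$$

**Algorithm 1** (segment exemplars for objective (1))

1. Solve (3) with all segments of $x$ as templates, $c_{Ij}=L^2D_{Ij}+\gamma L$ and $f_j=(\lambda+\theta)L\ell_j$.
2. Apply Lemma 1 with $\epsilon=1/2$ and $\delta=1/(2N)$ until $U$ is empty. Form the parse.
3. Solve (2) for the points with penalty $\lambda$, and for the consecutive pairs with penalty $\theta$. Round the solutions to $C_1$ and $C_2$ as in Appendix B.4.
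4. Apply Lemma 3.
5. Return the best of this solution and the $O(N^2)$ state sequences with $H=0$, each given its best data points as means.

## 5. Practical Issues

### 5.1. Form of the Penalties

Roychowdhury et al. write the penalty as $P'=\lambda_1\sum_a(s_a-1)+\lambda_2(K-1)$, where $s_a\ge1$ counts the allowed successors of $a$. For $K\ge2$ we have $P'\le\lambda_1E+\lambda_2K\le2(1+\lambda_1/\lambda_2)P'$. After checking the one-state solution separately, Theorem 1 gives the ratio $O((1+\lambda_1/\lambda_2)\log^2N)$ for that form.

### 5.2. Discrete Emissions

A $K$-state HMM over an alphabet $A$ is a $K|A|$-state HMM with deterministic emissions. If the symbols are placed far enough apart on a line, no good solution mixes two symbols in one state. Theorem 3 then approximates the usual discrete log-likelihood with $(K|A|/\epsilon)^{O(1/\epsilon)}$ states.

### 5.3. Limitations

The metric in Theorem 2 is not Euclidean, so a better ratio may be possible in $\mathbb R^p$. The error in Theorem 3 is relative to $\mathcal L_K$, which grows with the dimension on noisy data. Our programs are polynomial but large, and we report no experiments.

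**Conclusion.** Segment exemplars carry the convex approach from mixtures to hidden Markov models. Under the stated complexity assumptions, they give the optimal exponent both in the approximation ratio for squared metrics and in the number of states needed for a near-optimal likelihood.

## A. Notation

Strings of equal length carry the product metric $(\sum\rho^2)^{1/2}$, also written $\rho$. We use three elementary facts.

**(F1)** $H$ is the minimum of $-\sum_t\log T_{z_tz_{t+1}}$ over nonnegative matrices $T$ with row sums at most one.

**(F2)** Give each state at most one *default* successor, and let $q$ be the number of non-default steps. Then $H\le q\log(eN)$. Indeed, each non-default step costs at most $\log N$. If $q_a$ of them leave $a$, the default steps from $a$ cost at most $q_a\log e$ in total. Conversely, $q\le H$ when the defaults are the most frequent successors.

**(F3)** Consider the sum of squared distances from some strings to a center. Replacing the center by the nearest of these strings multiplies the sum by at most 4. In Euclidean space, some average of $m$ of the strings, with repetition, multiplies it by at most $1+1/m$ (Inaba et al., 1994).

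## B. Proof of Theorem 1

### B.1. Proof of Lemma 1

Let $s=2\epsilon^{-2}\ln(1/\delta)$. Put $j$ in $J$ independently with probability $q_j=\min(1,s\max_tW_{tj})$. Set $\tilde w_{Ij}=w_{Ij}/q_j$ for $j\in J$, and $\tilde w_{Ij}=0$ otherwise.

The coverage of time $t$ by $\tilde w$ has mean one. It is a sum of independent terms, each constant or in $[0,1/s]$. By Chernoff's bound it falls below $1-\epsilon$ with probability at most $\delta$. Let $U$ be the set of times where it does.

Then $\tilde w/(1-\epsilon)$ fractionally covers the other times. Interval matrices are totally unimodular, so we can compute an integral cover of no greater cost. Finally, $\mathbb EC(\tilde w)=C(w)$ and $\sum_jq_jf_j\le s\,\Omega(w)$. □

### B.2. Proof of Lemma 2

Call a state *branching* if it has two distinct successors. Such a state $a$ contributes at least $\log n_a\ge1$ to $H$. Let $\tau<N$ be the last time before $N$ at which $z_\tau$ is branching.

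In the prefix $z_1,\dots,z_\tau$, let $n'_{ab}$ be the transition counts, with row sums $o_a$ and column sums $i_b$. Define the forward and backward entropies

$$H^+=\sum n'_{ab}\log\frac{o_a}{n'_{ab}},\qquad H^-=\sum n'_{ab}\log\frac{i_b}{n'_{ab}}.$$

By (F1), $H^+\le H$. We have $i_a\le o_a$ except at $a=z_\tau$, where $i_a\le o_a+1\le n_a$. Hence

$$H^--H^+=\sum_a(i_a\log i_a-o_a\log o_a)\le\log(en_{z_\tau})\le H+2.$$

Call $(a,b)$ *main* if $n'_{ab}>\max(o_a,i_b)/2$. Main transitions partition the states into disjoint paths and cycles, which we call *tracks*. Every other step of the prefix contributes at least one to $H^++H^-$, so there are at most $3H+2$ such steps.

After time $\tau$ the sequence is deterministic, so it follows a path and then possibly a cycle. Add these as two more tracks. The tracks have total length at most $2K$, and time splits into $O(H)$ runs, each following one track.

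Number the positions along each track. The *blocks* of a track are its dyadic intervals of positions and, for a cycle, the whole cycle. All blocks together have length $O(LK)$. Each run splits into $O(L)$ dyadic blocks and at most one stretch of complete laps.

For each block that is used, collect the windows of $x$ assigned to it, counting laps separately. The given solution compares all of them with one string of means. By (F3), one of these windows can serve as the template, at a factor 4 in distortion. A stretch of complete laps is a single placement, so there are $O(LH)$ placements. □

### B.3. Proof of Lemma 3

Move each coordinate $a$ of each pair in $C_2$ to its nearest point $a'\in C_1$. Since $\rho(x,a')\le2\rho(x,a)+\rho(x,C_1)$, this changes $D_2$ to $O(D_1+D_2)$. We may thus assume $C_2\subseteq C_1\times C_1$. Let $e_t$ be the mean that the parse assigns to time $t$.

**Three kinds of times.** In a phrase $[s,t]$ of length at least five:

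- the times $s+2,\dots,t-2$ use their template positions as states;
- the times $s+1$ and $t-1$ are *ports*;
- the times $s$ and $t$ are *hubs*.

All times in shorter phrases are hubs.

Whenever $u$ or $u+1$ is a hub, choose $(a_u,b_u)\in C_2$, breaking ties by a fixed rule. If both are hubs, take the pair nearest to $(x_u,x_{u+1})$. Otherwise take the pair nearest to $(e_u,e_{u+1})$. By the triangle inequality,

$$\sum_u\rho\big((x_u,x_{u+1}),(a_u,b_u)\big)^2=O(D_0+D_1+D_2). \tag{4}$$

**Ports.** Create one state for each point of $C_1$. Port $s+1$ uses state $b_s$, and port $t-1$ uses state $a_{t-1}$. Their distortion is bounded by (4). Each port state is determined by the adjacent template position, so at most $3S$ distinct transitions touch template states.

**Hubs.** For a hub $u$, let $r_u$ be the largest of $\rho(x_u,C_1)$, $\rho(x_u,b_{u-1})$ and $\rho(x_u,a_u)$, omitting undefined terms. If all $r_u$ vanish, give each hub the state $x_u\in C_1$. All remaining transitions then lie in $C_2$.

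Otherwise let $\bar r^2=\sum_u r_u^2/N$, and round each $r_u$ up to the form $2^i\bar r$ with integer $i\ge0$. There are $O(L)$ distinct radii, and still $\sum_u r_u^2=O(D_0+D_1+D_2)$.

We use the exponential shifts of Miller et al. (2013). For each radius $r$, draw independent exponential variables $\xi_1,\dots,\xi_N$ of mean $r$. A hub $u$ of radius $r$ selects the index $v$ maximizing $\xi_v-\rho(x_u,x_v)$. It uses the state $(r,v)$, with mean $x_v$. Comparison with $v=u$ gives $\rho(x_u,x_v)\le\max_i\xi_i$, so its expected distortion is $O(L^2r^2)$. This proves the bound on $\mathbb ED$.

**Counting.** For $c\in C_1$, let $Y_c$ be the set of states of hubs $u$ with $\rho(x_u,c)\le r_u$. If $(r,v)\in Y_c$, then the score $\xi_v-\rho(c,x_v)$ is within $2r$ of the largest score.

Condition on the $k$-th largest score and on the indices above it. By memorylessness, the top $k$ scores lie within $2r$ of each other with probability at most $(1-e^{-2})^{k-1}$. Each radius therefore contributes a number of states with bounded second moment, and $\mathbb E|Y_c|^2=O(L^2)$.

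Every hub state lies in some $Y_c$, which bounds $\mathbb EK$. A step $u\to u+1$ involving a hub goes from $Y_{a_u}\cup\{a_u\}$ to $Y_{b_u}\cup\{b_u\}$. By Cauchy–Schwarz, each pair in $C_2$ accounts for $O(L^2)$ distinct transitions in expectation.

Finally, let the default successor of each template position be the cyclically next one. There are at most five non-default steps per phrase, so (F2) gives $H=O(Ln)$. □

### B.4. Completing the Proof

Let $F^*=D^*+\gamma H^*+\theta E^*+\lambda K^*$ be optimal. If $H^*=0$, the state sequence is determined, up to renaming, by an initial length and a period. Step 5 is then within a factor 4, by (F3). Assume $H^*>0$.

Since $K^*\le E^*+1\le2E^*$, Lemma 2 shows that the program in step 1 has value $O(L^2F^*)$. In step 2, $U$ is empty with probability at least $1/2$, so conditioning on this at most doubles expectations. Lemma 1 gives

$$\mathbb E\big[L^2D_0+\gamma Ln+(\lambda+\theta)S\big]=O(L^2F^*).$$

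In step 3 we round (2) by filtering (Lin & Vitter, 1992). Let $R_t^2$ be twice the fractional distortion of point $t$. Scan the points by increasing $R_t$, and keep $t$ if no kept point is within $2R_t$. The balls of radius $R_t$ around kept points are disjoint, and each contains exemplar weight at least $1/2$. The rounding thus loses a factor at most 8.

The optimal states cluster the points, and the optimal transitions cluster the consecutive pairs. By (F3),

$$D_1+\lambda|C_1|\le8(4D^*+\lambda K^*),\qquad D_2+\theta|C_2|\le8(8D^*+\theta E^*).$$

Substituting these bounds in Lemma 3 proves the theorem. □

## C. Proof of Theorem 2

By the PCP theorem and parallel repetition (Raz, 1998), for any integer $\alpha\ge2$, a 3SAT instance of size $n$ reduces to Label Cover with $m=n^{O(\log\alpha)}$ constraints and $k=\mathrm{poly}(\alpha)$ labels. A constraint $(v,v',\pi)$ joins a left and a right vertex. It holds if $\pi$ maps the label of $v$ to that of $v'$. In the YES case all constraints can be satisfied. In the NO case at most a fraction $\alpha^{-5}$ can.

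Take $\alpha=\lceil\log^Cn\rceil$ for a large constant $C$. We build a metric that is a tree up to distance $\alpha$, and show that means moved by less than $\alpha$ still encode a labeling. Obtaining large girth by sampling and deletion follows Dinitz et al. (2012).

### C.1. Construction

Put $\theta=k\alpha^4$ and $\zeta=1/(k^2\theta\alpha)$. For some $d=\mathrm{poly}(1/\zeta)$ and every perfect square $M$, there is an explicit $d$-regular multigraph on $M$ vertices whose nontrivial normalized eigenvalues have modulus at most $\zeta$. Powers of the Margulis graphs suffice (Hoory et al., 2006). We choose $M\ge1/\zeta$ below.

**Link graph.** For each vertex $v$ and label $a$, create $M$ copies of $(v,a)$. Left copies form layer 2 and right copies form layer 3. Give each copy $d\deg(v)$ private leaves, which form layers 1 and 4. For each constraint $(v,v',\pi)$ and label $a$, join the copies of $(v,a)$ to those of $(v',\pi(a))$ according to the expander. The maximum degree is at most $\Delta=(k+1)dm$.

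**Records.** A random *thread* for a constraint and a label is a path through the four layers. It consists of a uniform edge of the corresponding expander and a uniform leaf at each end. A *record* is a uniform constraint together with $k$ independent threads, one per label. Sample $R=\theta Mdm$ independent records.

Delete every record involved in either of the following.

- A *collision*: two records have threads with the same first three nodes, or the same last three nodes.
- A *short cycle*: for some $1\le j\le2\alpha$, there are $j$ distinct records, each with an entry thread and a different exit thread, such that each exit thread is within link distance two of the cyclically next entry thread.

The expected number of threads through a fixed leaf is at most $\theta k$. Each continues across the expander to a prescribed node with probability at most $\zeta+1/M\le2\zeta$. A record is therefore in a collision with probability at most $4k^2\theta\zeta=4/\alpha$.

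Given its constraint and label, each node of a thread is uniform over at least $M$ nodes. The thread thus comes within distance two of a fixed thread with probability at most $48\Delta^2/M$. Given the constraints, the $j$ events in a short cycle involve disjoint pairs of threads and are independent. The expected number of cycles with $j$ records is at most $A^j$, where $A=48\theta dmk^2\Delta^2$.

Set $M=A^{4\alpha}$. With probability $1-o(1)$, only $o(R)$ records are deleted.

**The instance.** For each remaining record $r$ and layer $i$, create a point $r^i$ adjacent to the $k$ nodes of $r$ in layer $i$. Call this bipartite graph $G_i$. Since no short cycle remains, the threads of a record are disjoint and $G_i$ has girth greater than $4\alpha$.

Take the disjoint union of $G_1,\dots,G_4$ and an isolated point $\#$. Let $\rho$ be graph distance truncated at $\alpha$. The sequence lists $\#,r^1,r^2,r^3,r^4$ for each record, and the objective is $D+\theta E$.

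In the YES case, let each record follow the thread of the satisfying label. This uses at most $5Mdm$ distinct transitions. Give each node state an adjacent data point as its mean. Then $D\le16R$, so $F\le21R$.

### C.2. Rigidity

**Claim.** *Suppose two records are at graph distance less than $2\alpha$ in both $G_i$ and $G_{i+1}$. Then the two shortest paths visit the same records in the same order. Any two consecutive records have threads that agree in layers $i$ and $i+1$, at the nodes the paths use.*

If the paths share an interior record, split them there and use induction on their total length. Otherwise they form a closed walk through fewer than $2\alpha$ distinct records.

Say that a record *turns* if the walk enters and leaves it on different threads. Every interior record turns, since it uses two distinct nodes of one layer. At an endpoint that does not turn, the two nodes are adjacent in the link graph. If any record turned, omitting the at most two non-turning endpoints would leave a short cycle. So there are no interior records and neither endpoint turns, which proves the claim.

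### C.3. Decoding a Solution

Suppose $F\le\alpha^2R/100$. Then $E\le\alpha^2Mdm/100$, and so $\alpha E=o(R)$. We will find a set of at most $2E$ leaves such that $0.9R$ records have a thread with both ends in the set.

Let $y_i$ be the mean assigned to $r^i$. Discard records with some $\rho(r^i,y_i)=\alpha$, of which there are at most $R/100$. Also discard records with some $y_i=r^i$, of which there are at most $K\le E+1$.

For a remaining record, $r^i$ lies in the ball of radius $\alpha-1$ around $y_i$. This ball is a tree, which we root at $y_i$, so $r^i$ has a parent node. For $i=1,2,3$, group the records into *$i$-classes* by the pair $(y_i,y_{i+1})$. There are at most $E$ classes for each $i$, and the claim applies within each class.

**Most records select one thread.** Call $r$ *split* at $i$ if its parents in layers $i$ and $i+1$ lie on different threads. Let $r'$ be another member of its $i$-class. If $r$ is an ancestor of $r'$ in neither tree, both paths to $r'$ leave through the parents of $r$. By the claim, $r$ is then not split.

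Consequently, if $r$ and $r'$ are both split, each is an ancestor of the other in one of the two trees. The split records of a class therefore form a chain in the tree at $y_i$, and number at most $\alpha$. Discard these $O(\alpha E)$ records. Each remaining record has a *selected thread* through all four parents.

**Few leaves are selected.** Let $c$ be the parent of $r^2$. If $c\ne y_2$, let $r^+$ be the record that is the parent of $c$. For $i\in\{1,2\}$, say that $r$ *inherits link $i$* if $r^+$ exists and has a thread agreeing with the selected thread of $r$ in layers $i$ and $i+1$. No record inherits both links, since that would be a collision.

Within an $i$-class, all records that do not inherit link $i$ select the same link $i$. To see this, take two of them, $r$ and $r'$, with layer-2 parents $c$ and $c'$.

- If $c=c'$, the claim shows that their links agree.
- If $c\ne c'$, assume that $c$ is at least as deep as $c'$. The path from $r$ to $r'$ in $G_2$ then begins $r,c,r^+$. By the claim $r$ inherits link $i$, a contradiction.

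Now suppose $r$ inherits link 1. It does not inherit link 2, so its 2-class determines link 2, and hence $c$. The class also gives $y_2$, which determines $r^+$ and hence link 1. As there are no collisions, these two links determine $r$. So at most $E$ records inherit link 1.

For every other record, the 1-class determines the selected leaf in layer 1. The same argument applies at layer 4. This yields the required set, of size at most $2E\le\alpha^2Mdm$.

### C.4. Soundness

In the NO case, fix any set $X$ of at most $\alpha^2Mdm$ leaves. Let $g(v,a)$ be the fraction of the leaves of $(v,a)$ that lie in $X$, and put $g_v=\sum_ag(v,a)$. For a uniform constraint, $\mathbb E(g_v+g_{v'})\le\alpha^2$. Thus $g_v+g_{v'}\le10\alpha^2$ with probability at least $0.9$.

By the expander mixing lemma, thread $a$ has both ends in $X$ with probability at most $g(v,a)g(v',\pi(a))+\zeta$. Label each vertex independently, with probabilities proportional to $g(v,\cdot)$, or arbitrarily if $g_v=0$. A constraint with $g_v+g_{v'}\le10\alpha^2$ is then satisfied with probability at least

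$$\frac1{100\alpha^4}\sum_ag(v,a)\,g(v',\pi(a)).$$

A random record therefore has a thread with both ends in $X$ with probability at most

$$0.1+100\alpha^4\cdot\alpha^{-5}+k\zeta\le0.2.$$

There are $2^{2kMdm}=2^{o(R)}$ sets of leaves. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ no such $X$ serves $0.9R$ records. Section C.3 then gives $F>\alpha^2R/100$ for every solution.

The gap between the two cases is $\Omega(\alpha^2)$. The instance has quasi-polynomial size, with $\log N=O(\alpha\log n\log\alpha)\le\alpha^{1+2/C}$. For large $C$, the gap exceeds $(\log N)^{2-\delta}$. □

## D. Proof of Proposition 1

Hardness of this kind is familiar for minimum consistent automata (Pitt & Warmuth, 1993). We reduce from the chromatic number $\chi$ of an $n$-vertex graph, which is NP-hard to approximate within $n^{0.9}$ (Zuckerman, 2007).

For each vertex $v$, form the word of length $\ell=2n+4$

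$$(B,B,B,-B,s_{v1},-B,s_{v2},\dots,-B,s_{vn},-B).$$

Here $s_{vv}=B$, $s_{vu}=-B$ for neighbors $u$, and $s_{vu}=0$ otherwise. Write $10n^4\ell$ consecutive copies of each word, so that $N=O(n^7)$. Set $\gamma=N$, $\theta=0$, $\lambda=\gamma n^2$ and $B=3\gamma n^4\ell$.

The divergence of the observation $0$ from either mean $\pm B$ is at most one. So one cycle of $\ell$ states serves a whole color class. By (F2), for large $n$,

$$\min F\le N+\gamma n\log(eN)+\lambda\chi\ell\le3\lambda\chi\ell.$$

An $N^{1/8}$-approximate solution thus costs at most $B$. None of its states contains both $B$ and $-B$, since that costs at least $2\phi(B)-2>B$. By (F2), at most $3n^4\ell$ of its steps avoid the most frequent successor. Each vertex therefore has three consecutive copies with no such step.

Color each vertex by the state at the start of the second of these copies. Equal colors give equal states throughout that copy, so the coloring is proper.

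Pick one vertex of each color. The states in their first copies are all distinct. Equality at the same offset would force equal colors. Equality at different offsets would later align the marker $B,B,B$ with an entry $-B$. The number of colors is thus at most $K/\ell\le3N^{1/8}\chi=O(n^{7/8})\chi$. □

## E. Proof of Theorem 3

Scale so that $\gamma=1$. It suffices to prove the bound with $O(\epsilon)$ in place of $\epsilon$. Set

$$Q=\lceil K/\epsilon\rceil,\qquad\Lambda=Q^2,\qquad b=\lceil\epsilon^{-1}\log Q\rceil,\qquad b'=b+\lceil\log(4(b+1)\Lambda)\rceil.$$

If $N\le\Lambda$, give every time its own state. Otherwise put

$$B=1+8\epsilon^{-3}\Lambda(b'+1)\ln\Lambda,\qquad a=\log(B\Lambda)+2=O(\log Q).$$

A template is now an average of $\lceil1/\epsilon\rceil$ windows of a common length at most $\Lambda$, together with an integer *code length* $r_j\in[0,b']$. Each placement uses one copy. Set $c_{Ij}=D_{Ij}+r_j+a$ and $f_j=2^{-r_j}$. We solve the constrained form of (3), minimizing $C(w)$ subject to $\Omega(w)\le\Lambda(b'+1)$. This linear program has size $N^{O(1/\epsilon)}$.

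### E.1. Value of the Program

Block codes can imitate finite-state models (cf. Ziv, 1980). We use a random code whose block lengths adapt to the likelihood.

Fix a $K$-state model with value $\mathcal L$. For an interval $I$, run its chain for $|I|$ times from a uniform state. Let $D_I$ be the distortion of this path on $I$, and put $Z_I=\mathbb E2^{-D_I}$. Any initial distribution is at most $K$ times the uniform one. Hence any $q$ disjoint intervals satisfy

$$\sum_I-\log Z_I\le\mathcal L+q\log K. \tag{5}$$

Partition time greedily. Start each interval with one time, and extend it while its length stays at most $\Lambda$ and $Z_I$ stays at least $2^{-b}$. An interval stopped by the second rule has a one-step extension with $-\log Z>b$. Every second such extension gives a disjoint family. By (5) and $b\ge2\log K$, the number of intervals is

$$n\le4\mathcal L/b+2N/\Lambda.$$

For each length at least two, draw a list of $2^{b'}$ independent paths as codewords. For length one, list the $K$ states. Give the $i$-th codeword of each list code length $\lceil\log i\rceil$. The sum of $2^{-r}$ over all codewords is at most $\Lambda(b'+1)$.

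A singleton interval uses its nearest mean, with distortion at most $-\log Z_I$. A longer interval satisfies

$$2^{-b}\le Z_I\le\sum_{h=1}^{b+1}2^{1-h}\Pr(D_I\le h)+2^{-b-1}.$$

So for some $h$, the probability $p_I=\Pr(D_I\le h)$ is at least $2^hZ_I/(4(b+1))$. Use the first codeword with distortion at most $h$. In an infinite list its index would be geometric with mean $1/p_I$. By Jensen's inequality, the expected distortion plus code length is at most

$$h+\log(1/p_I)+1\le-\log Z_I+O(\log Q).$$

By Markov's inequality, the finite list has no such codeword with probability at most $1/\Lambda$. In that case split $I$ into singletons. The distortion is still at most $h$, and the other costs are $O(|I|\log Q)$.

By (5), some choice of lists gives a partition of total cost $\mathcal L+O((n+N/\Lambda)\log Q)$. Use (F3) to replace each used codeword by an average of its windows. This gives a feasible $w$ with

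$$C(w)\le(1+O(\epsilon))\mathcal L+O(\epsilon N/K). \tag{6}$$

### E.2. Rounding

Compute a constant-factor $K$-means solution (Jain & Vazirani, 2001). Its cost is $O(\mathcal L)$, because $\mathcal L$ is at least the optimal $K$-means cost. Add its centers as templates of length one and code length $\lceil\log K\rceil$.

Apply Lemma 1 with $\delta=1/\Lambda$, and cover $U$ with these added templates. Their expected cost is $O(\mathcal L+N\log Q)/\Lambda$, which is absorbed in (6).

By Markov's inequality, $\sum_j2^{-r_j}\le B$ over the sampled and added templates, except with probability $\epsilon/4$. The total cost is within a factor $1+\epsilon$ of its expectation with probability at least $\epsilon/2$. Repeat $O(1/\epsilon)$ times, and keep the cheapest parse that meets the first bound.

Use the template positions as states. There are at most $\Lambda B2^{b'}=Q^{O(1/\epsilon)}$ of them. From each state, move to the next position, if any, with probability $1-1/\Lambda$. Move to the start of template $j$ with probability $2^{-r_j}/(B\Lambda)$. The row sums are at most one, and a phrase of template $j$ costs at most $r_j+a$ bits. By (F1), $D+H$ is at most the cost of the cover. □

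## F. Proof of Theorem 4

We use the parity automaton of Kearns et al. (1994), with many parities at once as in Sharan et al. (2018).

Let $k=\lfloor1/(8\epsilon)\rfloor$, $n=2^w$ and $R=\lfloor n^{\beta k}\rfloor$. Take $w$ independent secrets, with independent noise, on the same $R$ index tuples. Each sample becomes $k+1$ symbols in $[n]$. By a hybrid argument over the secrets, no efficient test distinguishes the concatenated samples from a uniform string with constant advantage.

Here $N=R(k+1)$. Place symbol $i$ at $Ni\in\mathbb R$, and set $\gamma=1$.

In the parity case, an HMM stores its position in the sample, the current index and the $w$ partial sums. It needs at most $K=n^3$ states. The binary entropy of $0.1$ is below $1/2$, so with high probability the generating path gives $\mathcal L_K\le Rw(k+1/2)$. The hypothesized algorithm then returns, with probability $1/2-o(1)$, a model with

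$$\mathcal L\le h:=Rw(k+3/4).$$

For $c=\beta/144$ and small $\epsilon$, this model has at most $K'=\lfloor n^{\beta k/3}\rfloor$ states.

We show that a uniform string almost never admits such a model. Let each state emit the symbol nearest to its mean. Paths emitting a wrong symbol contribute at most $2^{-N^2/4}$ to $2^{-\mathcal L}$. The resulting discrete model therefore gives the string probability at least $2^{-h-1}$.

Round its initial and transition probabilities up to multiples of $1/(NK')$. The total weight of all strings becomes at most $e$, and there are $2^{O(K'^2\log N)}$ rounded models. The fraction of strings admitting such a model is thus at most

$$2^{O(K'^2\log N)+h-Rw(k+1)}=o(1).$$

Running the algorithm and evaluating $\mathcal L$ by the forward recursion distinguishes the two cases with constant advantage. This contradicts Assumption 1. □
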